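# A dichotomy for approximate counting in fibers of hierarchical models for contingency tables

Claude

*Autonomous unpublished manuscript*

We study fibers of arbitrary sample size $N$ of a fixed hierarchical model, with no restriction on the numbers of levels or on the marginal frequencies. Each table receives a factor $\theta\in(0,1]$ for every positive cell, so that $\theta=1$ counts the tables. Suppose that the model is decomposable and its graph has no induced path on four vertices. We show that for every fixed rational $\theta$ the total weight of a fiber can be computed deterministically, with relative error $\varepsilon$, in time quasi-polynomial in $N/\varepsilon$. For every other hierarchical model, approximation within a factor $2^N$ is NP-hard when $\theta$ is a sufficiently small constant.

## 1. Introduction

Conditional inference for a hierarchical model takes place on a fiber, the set of contingency tables with the observed marginals (Diaconis and Sturmfels (1998)). The size of a fiber and the uniform distribution on it are needed, for example, in the volume test of Diaconis and Efron (1985). For decomposable models, Dobra (2003) proved that every fiber is connected by primitive moves, that is, square-free moves of degree two. Hara, Aoki and Takemura (2010) determined the sizes of the fibers of sample size two from the independence graph, and proposed the study of larger sample sizes.

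Much is known about the number of two-way tables. Randomized approximation schemes were obtained for large marginals by Dyer *et al.* (1997) and for a fixed number of rows by Cryan and Dyer (2003). Gopalan *et al.* (2011) gave a deterministic scheme in the latter case. Barvinok *et al.* (2010) gave a randomized quasi-polynomial algorithm for smooth marginals. Recent preprints give randomized polynomial algorithms for all two-way marginals (OpenAI (2026a, 2026b)), also with log-concave weights on the entries (Chen and Liu (2026)). For multiway tables with smooth one-dimensional marginals there are asymptotic formulas (Barvinok and Hartigan (2010); Benson-Putnins (2014)). On the other hand, for a non-decomposable model it is NP-hard to decide whether a fiber is empty (Irving and Jerrum (1994); Atserias and Kolaitis (2021)).

The purpose of this paper is to classify all hierarchical models by the complexity of approximating

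$$Z_\theta(\mathbf b)=\sum_{\mathbf n\in\mathcal F_{\mathbf b}}\theta^{|\operatorname{supp}(\mathbf n)|},\qquad 0<\theta\le1, \tag{1.1}$$

where $\mathcal F_{\mathbf b}$ is the fiber with marginals $\mathbf b$. We have $Z_1(\mathbf b)=|\mathcal F_{\mathbf b}|$. In general, $Z_\theta(\mathbf b)$ is the expected size of the fiber when each cell is independently declared a structural zero with probability $1-\theta$.

We call a decomposable model *nested* if its graph has no induced path on four vertices. For a fixed nested model and a fixed rational $\theta$, we give a deterministic approximation scheme that is valid for all marginals and quasi-polynomial in the sample size. We know of no earlier scheme, even a randomized one, that counts the tables in every fiber of a model such as $[12][13][45][46]$. The result includes $\theta<1$, where the weights are not log-concave. Conversely, for every model that is not nested, approximation is NP-hard for small $\theta$. Thus a Markov basis of primitive moves does not by itself make (1.1) tractable. We do not settle the value $\theta=1$ for decomposable models that are not nested.

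The closest earlier idea is that of Barvinok (2005), who approximated complete symmetric polynomials of bounded degree by polynomials of low rank. We instead reduce the number of power sums in the generating function, using the classical tools of moment matching and interpolation between two weights. We justify this reduction on subtables with dense marginals, where many primitive moves smooth the distribution of each cell. The main structural step is to select such subtables by a rule that is invariant under their own moves.

Section 2 introduces the notation. In Section 3 we describe typical tables in a fiber of a nested model. Section 4 gives the counting and sampling algorithms. Section 5 proves hardness for the remaining models, and Section 6 discusses open cases.

## 2. Preliminaries

Let $\mathcal D=\{D_1,\dots,D_r\}$ be the generating class of a hierarchical model. Two variables are adjacent in the independence graph $\mathcal G^{\mathcal D}$ if some $D_j$ contains both. The model is *graphical* if $\mathcal D$ is the set of maximal cliques of $\mathcal G^{\mathcal D}$, and *decomposable* if in addition $\mathcal G^{\mathcal D}$ is chordal. We assume $r\ge2$, since otherwise every fiber is a single table.

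A table $\mathbf n$ has non-negative integer frequencies $n(i)$, and $\operatorname{supp}(\mathbf n)$ is its set of positive cells. The vector $\mathbf b$ lists marginal tables on $D_1,\dots,D_r$. It is *consistent* if any two of them agree on their common variables. Their common total $N\ge1$ is the sample size. The model is fixed, and the input is the list of positive entries of $\mathbf b$. We write $\mathbf a_i$ for the marginals of a single observation in the cell $i$, and $\pi_{\mathbf b}$ for the distribution on $\mathcal F_{\mathbf b}$ proportional to $\theta^{|\operatorname{supp}(\mathbf n)|}$.

***Example 1.*** The complete independence models are nested, and so are $[12][13][45][46]$ and $[123][124][15][67][68]$. The only decomposable model on at most four variables that is not nested is $[12][23][34]$.

The following fact is standard.

**Lemma 1.** *For a decomposable model, consistent non-negative integer marginals with at most $k$ positive entries are the marginals of a table with at most $k$ positive cells.*

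**Proof.** Following a clique tree, we can find a cell all of whose marginal cells are positive. Subtract the largest possible multiple of this cell. The remainder is consistent and has fewer positive entries, so we can continue by induction. □

We now attach a binary tree to a nested model and a consistent $\mathbf b$. A connected graph with no induced path or cycle on four vertices has a vertex adjacent to all the others (Wolk (1965)). Hence one of the following cases applies.

- If there are no variables, the tree is a single leaf.
- If the graph is disconnected, divide its components into two groups and join their trees by a *product node*.
- Otherwise some variable belongs to all members of $\mathcal D$. Each of its levels with positive frequency gives consistent marginals for the model without this variable. Join the corresponding trees by a balanced binary tree of *sum nodes*.

The leaves correspond to the positive marginal cells of $\mathbf b$, and the depth is $O(\log 2N)$. The children of a node $u$ are always denoted by $v,v'$. Define the set of *partial cells* at a node by

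$$\Omega_c=\{c\}\ \text{ (leaf)},\qquad \Omega_u=\Omega_v\sqcup\Omega_{v'}\ \text{ (sum)},\qquad \Omega_u=\Omega_v\times\Omega_{v'}\ \text{ (product)}.$$

We order these sets by concatenation at sum nodes and lexicographically at product nodes. The set $\Omega$ at the root consists of the cells whose $r$ marginal cells are all positive. All tables of the fiber are supported on $\Omega$, and $|\Omega|\le N^r$.

A *context* of $u$ is a choice, for each product node strictly above $u$, of a partial cell at the child that does not lead to $u$. Let $Y_u$ be the set of contexts. The cells passing through $u$ form a two-way table $\Omega_u\times Y_u$. Any change in this two-way table that preserves its row and column sums preserves $\mathbf b$. We denote its row sums by $n_u(x)=\sum_{y}n(x,y)$.

In Sections 3 and 4 we fix a nested model and a rational $\theta\in(0,1]$. The letter $C$ denotes constants depending only on these. For $0<\varepsilon<1$ and a sufficiently large integer constant $\lambda_0$, put

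$$\lambda=\lceil\log_2(N/\varepsilon)\rceil+\lambda_0,\qquad d=\lambda^2,\qquad L=\lambda^3,\qquad K=\lambda L^2 .$$

Let $R$ be the least power of two with $R\ge K^{2r}$. A quantity is *polylogarithmic* if it is at most $\lambda^C$, and *negligible* if its absolute value is at most $2^{-\lambda^2+C\lambda}$. A sum of $2^{C\lambda}$ negligible quantities is negligible.

## 3. Structure of fibers of nested models

We begin with two switching lemmas. The first says that large frequencies spread over any sufficiently large block of cells.

**Lemma 2.** *Consider a non-empty fiber of sample size at most $N$ of a decomposable model with at most $r$ generating sets. Choose a table with probability proportional to $\prod_i w(n(i))$, where $\theta/2\le w(k)\le2$ for $0\le k\le N$. Let $S$ be a set of $L^2$ cells that together lie in at most $3rL$ marginal cells, and let $\sigma\ge1$ be an integer. Then the following event has probability at most $2^{-L^2}$: each of these marginal cells contains a cell of frequency at least $K\sigma$, but at least half of the cells of $S$ have frequency less than $\sigma$.*

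**Proof.** Fix the set $S'\subset S$ of cells with frequency less than $\sigma$. There are at most $2^{L^2}$ choices. For a table in the event, choose a set $H$ of at most $3rL$ cells of frequency at least $K\sigma$ that meets all the marginal cells in question.

Subtract $K\sigma$ from each cell of $H$. For any $\xi\in\{0,\dots,\lambda-1\}^{S'}$, add $\sigma\xi$ on $S'$. The total added is less than $K\sigma$. Hence the deficit in the marginals is non-negative and consistent, and it has at most $3r^2L$ positive entries. Fill this deficit by Lemma 1.

The resulting table is in the fiber. Together with $H$ and the filling table it determines $\mathbf n+\sigma\xi$, and therefore both $\mathbf n$ and $\xi$. There are at most $2^{C\lambda L}$ choices for $H$ and the filling table, and at most $L^2+CL$ cells have changed. Thus the probability is at most

$$2^{L^2}\,\lambda^{-L^2/2}\,2^{C\lambda L}\,(4/\theta)^{L^2+CL}\le 2^{-L^2}. \qquad\square$$

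The second lemma says that a large frequency is almost always accompanied by one in a row with at least as large a total.

**Lemma 3.** *Choose a two-way table with given marginals and sample size at most $N$, with probability proportional to $\theta^{|\operatorname{supp}(\mathbf n)|}$. Suppose that each of the rows $1,\dots,L$ has sum at least that of row $0$. Then for every column $j$ and integer $\sigma\ge1$,*

$$\Pr\big(n(0,j)\ge K\sigma,\ \ n(k,j)<\sigma\text{ for }k=1,\dots,L\big)\le2^{-L}.$$

**Proof.** First consider two rows and $p$ columns whose sums are fixed integers in $[q,2q)$, where $q\ge1$ is an integer. Let $h$ be half of the total, and let $g(a)$ be the weight of the tables whose upper row has sum $a$. We claim that

$$g(a)\le Cg(a')\qquad\text{for } h\le a'\le a. \tag{3.1}$$

If $a\ge h\ge pq/2$, then at least $p/8$ upper entries are at least $\lceil q/4\rceil$. Moving $t\le\lceil q/4\rceil$ observations down in such a column multiplies the weight by at least $\theta$. Double counting gives $g(a)\le(8/\theta)g(a-t)$. This proves (3.1) for $a-a'\le4q$, with the constant $C_1=(8/\theta)^{16}$.

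For $a-a'>4q$ we use reflection. Put $\tau=a-a'-3q$ and take a table with upper sum in $(a-q,a]$. The differences between its upper and lower entries add up to at least $\tau$. Interchange the two rows in the shortest initial segment of columns on which these differences add up to at least $\tau$. This map preserves the weight. It is injective, because in the image this segment is the shortest one with sum at most $-\tau$. The new upper sum lies in $(a',a'+3q]$. Hence $qg(a)/C_1\le3qC_1g(a')$, which proves (3.1).

Now let $G(\rho)$ be the weight of the tables on the columns other than $j$ whose vector of row sums is $\rho$. We claim that for integers $t\ge0$,

$$G(\rho)\le C\lambda\,G(\rho+te_0-te_k)\qquad\text{if }\rho_k-\rho_0\ge2\lambda t, \tag{3.2}$$

where $e_0,e_k$ are unit vectors. We may assume $t\ge1$. Fix all rows except $0$ and $k$, and group the non-empty columns of these two rows by the dyadic range of their sums. There are at most $\lambda$ groups, so in one of them row $k$ exceeds row $0$ by at least $2t$. Fix this group and the entries outside it, apply (3.1), and sum. This gives (3.2).

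Finally, fix a value of column $j$ belonging to the event. For $\xi\in\{0,\dots,\lambda^2-1\}^L$, move $\sigma\xi_k$ observations from $(0,j)$ to $(k,j)$, successively for $k=1,\dots,L$. Before step $k$, the sum left for the other columns in row $k$ exceeds that in row $0$ by at least $(K-L\lambda^2-1)\sigma\ge2\lambda^3\sigma$. By (3.2), the probability of the new column is at least $(\theta/(C\lambda))^L$ times that of the old one. The new column determines both $\xi$ and the old column. Therefore the event has probability at most $(C/(\theta\lambda))^L\le2^{-L}$. □

We now associate a partition of $\Omega$ with each $\mathbf n\in\mathcal F_{\mathbf b}$.

*Top sets.* Define candidates $Q_u$ and top sets $P_u$ from the leaves upward. Put $Q_c=\{c\}$ at a leaf, $Q_u=Q_v\cup Q_{v'}$ at a sum node, and $Q_u=P_v\times P_{v'}$ at a product node. Let $P_u$ consist of the $\min(L,|Q_u|)$ candidates with the largest values of $n_u$, breaking ties by the fixed order. At a sum node, $P_u$ can equally be selected from $P_v\cup P_{v'}$. Note that $Q_u$ and $P_u$ are determined by the function $n_u$.

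*Scales.* A *probe* of a leaf $c$ is a cell $(c,y)$ such that every entry of the context $y$ is in the corresponding top set. The *scale* $s(c)\in\{0,\dots,\lambda\}$ is the least integer $s\ge0$ such that all probes of $c$ have frequency less than $2^s$. The scale of a cell or partial cell is the minimum of the scales of its leaves.

*Classes.* Divide $\Omega_u\setminus P_u$ into classes according to scale. A class is *large* if it has at least $2L$ elements, and then its first $2L$ elements are its *pilots*. Let $E_u\supset P_u$ be the complement in $\Omega_u$ of the union of the large classes. Let $Y_u^*$ be the set of contexts all of whose entries belong to the corresponding sets $E$. Both $E_u$ and $Y_u^*$ have polylogarithmic size.

*Boxes.* A *box* at a product node $u$ is a set $B=A\times A'\times\{y\}$, where $A,A'$ are large classes at $v,v'$ and $y\in Y_u^*$. We regard it as a two-way table. All its cells have the same scale $s(B)$. Put

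$$\Theta_B=R\,2^{s(B)},\qquad \sigma_B=\lfloor2^{s(B)}/(4K)\rfloor,\qquad\text{so that}\quad \Theta_B\le8KR\max(\sigma_B,1). \tag{3.3}$$

A row or column of a two-way table is *$\sigma$-dense* if its average entry is at least $\sigma$. We call $\mathbf n$ *regular* if every box $B$ has at least $L+1$ pilot rows and at least $L+1$ pilot columns that are $\sigma_B$-dense.

Put $E_u^+=E_v\cup E_{v'}$ at a sum node and $E_u^+=E_v\times E_{v'}$ at a product node. If $A$ is a large class at $v$, then $A$, or respectively each set $A\times\{x'\}$, is contained in a large class at $u$. The same holds for $v'$, so $E_u\subset E_u^+$. At a sum node we have

$$\Omega_u\setminus E_u=(E_u^+\setminus E_u)\sqcup(\Omega_v\setminus E_v)\sqcup(\Omega_{v'}\setminus E_{v'}), \tag{3.4}$$

and at a product node

$$\begin{aligned}\Omega_u\setminus E_u={}&(E_u^+\setminus E_u)\sqcup\big((\Omega_v\setminus E_v)\times E_{v'}\big)\sqcup\big(E_v\times(\Omega_{v'}\setminus E_{v'})\big)\\&\sqcup\big((\Omega_v\setminus E_v)\times(\Omega_{v'}\setminus E_{v'})\big).\end{aligned} \tag{3.5}$$

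Multiply these identities by $Y_u^*$ and iterate from the root. We find that $\Omega$ is the disjoint union of $E_{\rm root}$, the sets $(E_u^+\setminus E_u)\times Y_u^*$, and the boxes.

**Lemma 4.** *A change inside one box that preserves its row and column sums preserves all top sets and all scales.*

**Proof.** Let the box be at $u$. If a node $u'$ is neither $u$ nor an ancestor of $u$, then $n_{u'}$ does not change, and neither does $P_{u'}$. Now proceed upward from $u$. By the definition of candidates, a candidate at $u$ or at an ancestor that passes through $u$ has its $v$-component in $P_v$. No cell of the box has this property. Hence the totals of the candidates do not change, and inductively neither do the top sets.

Similarly, a probe passing through $u$ has its $v$-component in $P_v$ or its $v'$-component in $P_{v'}$. So the box contains no probe, and the scales do not change. □

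Call two tables equivalent if they are related by such changes. By Lemma 4, the boxes are the same throughout an equivalence class, and the class is the direct product of one two-way fiber for each box. Regularity depends only on the equivalence class.

**Theorem 1.** *Let $\mathbf n$ have the distribution $\pi_{\mathbf b}$. Outside an event of negligible probability, $\mathbf n$ is regular and $n(i)<R\,2^{s(i)}$ for all $i\in\Omega$.*

**Proof.** Fix $u$, and condition on the row and column sums of $\Omega_u\times Y_u$ and on all other cells. This fixes $Q_u$ and $P_u$. By Lemma 3 and a union bound, outside a negligible event the following holds for all $u$, all $x\in Q_u$, all $y\in Y_u$ and all integers $\sigma\ge1$:

$$n(x,y)\ge K\sigma\ \Longrightarrow\ n(x',y)\ge\sigma\ \text{ for some }x'\in P_u. \tag{3.6}$$

Then the same implication holds for every $x\in\Omega_u$ with $K^{2e-1}$ in place of $K$, where $e$ is the number of leaves in $x$. To see this, descend from $u$ through sum nodes to the leaf or product node containing $x$. In the first case $x\in Q_u$. In the second case, induction on $e$ lets us replace the two components of $x$ in turn by top elements, at the cost of a factor $K^{2e-2}$. The result is in $Q_u$, and (3.6) applies.

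Let $c$ be a leaf of the cell $i$ with $s(c)=s(i)$. Replace the entries of its context one at a time by top elements. If $n(i)\ge K^{2r}2^{s(c)}$, we obtain a probe of $c$ with frequency at least $2^{s(c)}$, a contradiction. This proves the bound on $n(i)$.

Next apply Lemma 2 to all $\sigma\le N$ and all sets $X\times X'\times\{y\}$ at product nodes $u$, where $X\subset\Omega_v$, $X'\subset\Omega_{v'}$, $|X|=|X'|=L$ and $y\in Y_u$. There are at most $2^{C\lambda L}$ choices, so the union of the exceptional events has negligible probability.

Outside this union, consider a box with $\sigma_B\ge1$. Each marginal cell meeting it contains a probe of frequency at least $2^{s(B)-1}\ge2K\sigma_B$. Therefore every $L\times L$ subtable of $B$ has more than half of its entries at least $2\sigma_B$, and has average greater than $\sigma_B$. Averaging over the choice of columns shows that any $L$ rows of $B$ include a $\sigma_B$-dense row. Hence at least $L+1$ of the $2L$ pilot rows are dense, and likewise for columns. A box with $\sigma_B=0$ satisfies the condition trivially. □

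## 4. Approximate counting for nested models

### 4.1. Weights with few power sums

The weight of a single cell has the generating function

$$1+\theta z+\theta z^2+\cdots=\frac{1-(1-\theta)z}{1-z}=\exp\sum_{\ell\ge1}\nu_0(\ell)z^\ell,\qquad \nu_0(\ell)=\frac{1-(1-\theta)^\ell}{\ell}. \tag{4.1}$$

Let $\eta$ be the largest power of two not exceeding $1/(64K^2R)$. For $1\le 2^a<R2^\lambda$, cut the integers in $[2^a,2^{a+1})$ into intervals of length $\max(1,\eta2^a)$, which we call *bins*. In each bin $J$ choose rational numbers $\nu_1(\ell)\ge0$, at most $d$ of them non-zero, such that

$$\sum_{\ell\in J}\nu_1(\ell)\ell^j=\sum_{\ell\in J}\nu_0(\ell)\ell^j,\qquad 0\le j<d. \tag{4.2}$$

Any basic feasible solution of this linear system will do, and one can be computed in time $2^{C\lambda}$. The support of $\nu_1$ has polylogarithmic size.

Fix a power of two $\Theta\le R2^\lambda$. For $0\le t\le1$, define $w_t$ and $\hat w_\Theta$ by

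$$\sum_k w_t(k)z^k=\exp\Big(\sum_{\ell\ge1}\nu_0(\ell)z^\ell+t\sum_{\ell<\Theta}(\nu_1-\nu_0)(\ell)z^\ell\Big),\qquad \sum_k\hat w_\Theta(k)z^k=\exp\sum_{\ell<\Theta}\nu_1(\ell)z^\ell .$$

Thus $w_0$ is the weight in (1.1). The algorithm will use $\hat w_\Theta$ inside the boxes.

**Lemma 5.** *For $0\le k\le N$ and $0\le t\le1$ we have $\theta/2\le w_t(k)\le2$.*

**Proof.** Put $\mu(\ell)=1+t\ell(\nu_1-\nu_0)(\ell)$ for $\ell<\Theta$, and $\mu(\ell)=1$ otherwise. Then $\mu\ge0$, and by (4.2) its sum over a bin $J$ is $|J|$. Consequently

$$\Big|\sum_{\ell\le k}\mu(\ell)-k\Big|\le\eta k,\qquad \sum_{k/2<\ell\le k}\mu(\ell)\ge k/4 .$$

Let $f(k)$ be the coefficients of $\exp\sum_\ell\mu(\ell)z^\ell/\ell$. They satisfy $f(0)=1$ and $kf(k)=\sum_{\ell\le k}\mu(\ell)f(k-\ell)$.

Define $\kappa$ by $2^{-\kappa}=1-4\eta$. We prove $(k+1)^{-\kappa}\le f(k)\le(k+1)^\kappa$ by induction. For $\ell>k/2$ we have $k-\ell+1\le(k+1)/2$. Hence the recurrence gives

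$$(k+1)^{-\kappa}\Big(1-\eta+\frac{2^\kappa-1}{4}\Big)\le f(k)\le(k+1)^\kappa\Big(1+\eta-\frac{1-2^{-\kappa}}4\Big),$$

which completes the induction. Since $\kappa\lambda\to0$ as $\lambda\to\infty$, we get $|f(k)-1|\le\theta/4$ for $k\le N$. Finally, $w_t(0)=1$ and $w_t(k)=f(k)-(1-\theta)f(k-1)$ for $k\ge1$. □

### 4.2. Two-way tables with dense marginals

For two-way marginals $\mathbf a$, let $W_t(\mathbf a)$ and $\hat W(\mathbf a)$ be the sums over the fiber of $\prod_iw_t(n(i))$ and $\prod_i\hat w_\Theta(n(i))$, respectively.

**Theorem 2.** *Let $\sigma\ge0$ be an integer with $\Theta\le8KR\max(\sigma,1)$. Let $\mathbf a$ be consistent two-way marginals of sample size at most $N$, with at least $L$ rows and at least $L$ columns that are $\sigma$-dense. Then $W_1(\mathbf a)/W_0(\mathbf a)-1$ is negligible.*

**Proof.** If $\sigma=0$, all bins below $\Theta$ are singletons and $w_1=w_0$. Assume $\sigma\ge1$, fix $t$, and write $W=W_t(\mathbf a)$. Let $H_i(k)$ be the sum of $\prod_{j\ne i}w_t(n(j))$ over the tables with $n(i)=k$. Differentiating the generating function gives

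$$\frac{\partial W}{\partial t}=\sum_i\sum_{k=0}^Nw_t(k)\sum_{\ell<\Theta}(\nu_1-\nu_0)(\ell)H_i(k+\ell).$$

At most $N^2$ cells contribute. So it suffices to prove, for each $i$, $k$ and each bin $J$ below $\Theta$, that

$$W^{-1}\sum_{\ell\in J}(\nu_1-\nu_0)(\ell)H_i(k+\ell)\quad\text{is negligible.} \tag{4.3}$$

This is trivial for singleton bins. Let $J\subset[2^a,2^{a+1})$ have length $\eta2^a$, and put $\rho=8|J|$. By the choice of $\eta$,

$$K\rho\le\sigma,\qquad(d+1)\rho\le2^a.$$

We first find many primitive moves through $i$ along which the weight of the other cells is constant. Let $S$ be a block formed by $L$ dense rows and $L$ dense columns. Each of these rows and columns contains an entry at least $\sigma$. By Lemmas 2 and 5, outside an event of negligible probability more than half of the entries of $S$ are at least $\rho$.

Let each cell $j\ne i$ be either *marked*, with weight $\theta/2$, or unmarked, with weight $w_t(n(j))-\theta/2$. Given the table, the cells are marked independently, each with probability at least $\theta/4$.

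Independently of the marked table, choose $p=\lfloor L/16\rfloor$ cells $i_1,\dots,i_p$ of $S$. Each is chosen uniformly among the cells sharing no row or column with $i$ or with an earlier choice. Let $\mathbf z_h$ be the primitive move with $+1$ at $i$ and $i_h$. The supports of these moves meet only in $i$. The *range* of $\mathbf z_h$ is the interval of integers $m$ for which its three cells other than $i$ stay non-negative after adding $m\mathbf z_h$. It contains $[-n(i_h),0]$. Call $\mathbf z_h$ *free* if these three cells are marked and its range has more than $\rho$ elements.

At most $L^2/8$ cells of $S$ are excluded at any step. So if more than half of the entries of $S$ are at least $\rho$, each move is free with conditional probability at least $\frac38(\theta/4)^3$, given the table, the earlier choices and their marks. Since $d=L/\lambda$, Chernoff's bound shows that the probability of fewer than $d+1$ free moves is negligible. By averaging, we can fix $i_1,\dots,i_p$ for which this remains true.

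Write $H_i=H'+H''$, where $H''$ comes from the marked tables with fewer than $d+1$ free moves. Then $\sum_mH''(m)/W$ is negligible, and $\sum_mH'(m)\le2W/\theta$.

Applying a move does not change which moves are free. We can therefore divide the remaining marked tables into orbits under integer combinations of their first $d+1$ free moves. Within an orbit, the weight of the cells other than $i$ is constant. The number of its members with $n(i)=m\ge0$ is $g(m)$, where $g$ is a translate of the convolution of the indicator functions of $d+1$ intervals. Let $\nabla$ denote the forward difference. The difference of an interval indicator has $\ell^1$-norm $2$, so $|\nabla^dg|\le2^d$.

Suppose that the orbit has a member with $n(i)\ge2^a$. Starting from it, each of the $d+1$ moves can be applied up to $\rho/2$ times in one of its two directions, and $n(i)$ stays non-negative. So the orbit has at least $(\rho/2)^d$ members. The other orbits contribute nothing to $H'$ on $[2^a,\infty)$. Summing over orbits, we obtain

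$$|\nabla^dH'(m)|\le(4/\rho)^d\cdot2W/\theta\qquad\text{for } m\ge2^a .$$

By Newton's interpolation formula, on $k+J$ the function $H'$ differs from a polynomial of degree less than $d$ by at most $|J|^d(4/\rho)^d\cdot2W/\theta=2^{1-d}W/\theta$. The polynomial contributes zero to (4.3) by (4.2). Also $\sum_{\ell\in J}|\nu_1-\nu_0|(\ell)\le2$. This proves (4.3), and integration over $t$ proves the theorem. □

**Corollary 1.** *Suppose in Theorem 2 that at least $L+1$ rows and $L+1$ columns are $\sigma$-dense. Then, for a negligible $\delta$,*

$$1-\delta-\frac{2N}{\theta}\sum_i\pi_{\mathbf a}\big(n(i)\ge\Theta\big)\ \le\ \frac{\hat W(\mathbf a)}{W_0(\mathbf a)}\ \le\ 1+\delta .$$

**Proof.** For $F=\sum_{\ell\ge\Theta}\nu_0(\ell)z^\ell$ we have $0\le e^F-1\le Fe^F$ coefficientwise. Hence

$$0\le W_1(\mathbf a)-\hat W(\mathbf a)\le\sum_i\sum_{\Theta\le\ell\le N}W_1(\mathbf a-\ell\mathbf a_i).$$

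Subtracting $\ell\mathbf a_i$ affects only one row and one column, so Theorem 2 applies to every non-zero term. Such a term is at most $2W_0(\mathbf a-\ell\mathbf a_i)\le(2/\theta)W_0(\mathbf a)\,\pi_{\mathbf a}(n(i)\ge\ell)$. Theorem 2 for $\mathbf a$ completes the proof. □

### 4.3. The algorithm

Using the boxes associated with each table, define

$$\hat Z=\sum_{\mathbf n\in\mathcal F_{\mathbf b}\text{ regular}}\ \ \prod_{i\text{ in no box}}w_0(n(i))\ \prod_B\prod_{i\in B}\hat w_{\Theta_B}(n(i)). \tag{4.4}$$

**Lemma 6.** *$\hat Z$ can be computed exactly in time $\exp(\lambda^C)$.*

**Proof.** For a box $B$,

$$\prod_{i\in B}\sum_k\hat w_{\Theta_B}(k)z_i^k=\prod_{\ell<\Theta_B}\sum_{k\ge0}\frac{\nu_1(\ell)^k}{k!}\Big(\sum_{i\in B}z_i^\ell\Big)^k .$$

So we may fill the box as follows. For each $\ell<\Theta_B$ in the support of $\nu_1$, choose a number $k$ with weight $\nu_1(\ell)^k/k!$, and place $k$ distinguishable *tokens* of length $\ell$ on cells of $B$. Each token adds its length to the frequency of its cell.

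Thus $\hat Z$ is the total weight of all choices of scales, top sets, frequencies outside the boxes and tokens, subject to the following conditions on the resulting table. At each leaf, the marginal frequency and the scale are correct. At each internal node, the top set is correct and the boxes satisfy the regularity condition. We sum over these choices recursively.

Let $V_u$ consist of the first $3L$ elements of $\Omega_u$ of each scale, or all of them if there are fewer. The sets $P_u,V_u$ and the scales of their elements determine $E_u$, the scales of the large classes, and the pilots. Moreover, $V_u$ is obtained by the same rule from $V_v\cup V_{v'}$ or $V_v\times V_{v'}$. Indeed, a component outside $V_v$ or $V_{v'}$ can be replaced by $3L$ earlier ones of the same scale.

Given a set $\Gamma$ of leaves, the *type* of a partial cell records, for each generating set, the scale of the corresponding leaf of the partial cell, and either the leaf itself or the fact that it is outside $\Gamma$. A partial cell made of leaves in $\Gamma$ is determined by its type. A *state* at $u$ consists of the following data.

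1. A set $\Gamma$ of leaves with prescribed scales, and sets $P_u,V_u,Y_u^*$ made of leaves in $\Gamma$. The contexts consisting of top elements are indicated.
2. The frequencies $n(x,y)$ for $x\in E_u$ and $y\in Y_u^*$, and the totals $m_u(y)=\sum_{x\in\Omega_u}n(x,y)$ for $y\in Y_u^*$.
3. The number of *incoming* distinguishable tokens of each length and type. Once placed on $\Omega_u$, they represent the function $x\mapsto\sum_{y\notin Y_u^*}n(x,y)$.

The *value* of the state is the total weight of the ways to choose the scales and top sets below $u$, place the incoming tokens, and fill $(\Omega_u\setminus E_u)\times Y_u^*$, in agreement with the state and with the conditions at $u$ and its descendants.

At a leaf $c$ the value is $0$ or $1$. We check that all tokens have the type of $c$, that $m_c(y)=n(c,y)$, and that these frequencies and the token lengths add up to the entry of $\mathbf b$ at $c$. All probes of $c$ occur in item 2, so we can also check $s(c)$.

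At an internal node, enumerate $P_v,V_v,P_{v'},V_{v'}$ and the scales of their leaves, in agreement with the scales already prescribed, and add these leaves to $\Gamma$. Check that $V_u$ is correct and that $P_u$ is contained in $P_v\cup P_{v'}$ or $P_v\times P_{v'}$, respectively. Divide the incoming tokens among the refined types, with multinomial coefficients. Enumerate the frequencies on $(E_u^+\setminus E_u)\times Y_u^*$, with their weights $w_0$. Now $n_u$ is known on $E_u^+$, so we can check that $P_u$ is the correct top set.

At a sum node, divide each total $m_u(y)$ between the children, and divide the tokens between them with binomial coefficients. By (3.4), the remaining sum is the product of the values of the two resulting states.

At a product node, enumerate the totals $m_v,m_{v'}$. For each box, each permitted length $\ell$ and each type belonging to that box, enumerate a number $k$ of new tokens, with weight $\nu_1(\ell)^k/k!$. Boxes, pilot rows and pilot columns are unions of types, so regularity can be checked. Check also that, for each $y\in Y_u^*$,

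$$m_u(y)=\sum_{x'\in E_{v'}}m_v(x',y)+\sum_{x\in E_v}m_{v'}(x,y)-\sum_{x\in E_v,\,x'\in E_{v'}}n(x,x',y)+M(y),$$

where $M(y)$ is the total length of the new tokens with context $y$.

The child $v$ receives the $v$-components of all incoming and new tokens. For each $x\in E_v$ and $y\in Y_u^*$ it also receives one token of type $x$ and length

$$m_{v'}(x,y)-\sum_{x'\in E_{v'}}n(x,x',y),$$

which accounts for $\{x\}\times(\Omega_{v'}\setminus E_{v'})\times\{y\}$. This token is omitted if its length is zero, and the branch is discarded if it is negative. The child $v'$ is treated symmetrically. By (3.5), these tokens account for all contexts outside $Y_v^*$ and $Y_{v'}^*$. The two components of a token of given type are placed independently. Hence the remaining sum is again the product of the values of the two states.

At the root there are no incoming tokens and the total is $N$. We sum over $P_{\rm root}$, $V_{\rm root}$, the scales of their leaves, and the frequencies on $E_{\rm root}$ with their weights, taking $\Gamma$ to be the set of these leaves. Every choice contributing to $\hat Z$ is then counted exactly once.

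Along a path of the tree, each of the $O(\lambda)$ steps adds polylogarithmically many leaves to $\Gamma$ and introduces polylogarithmically many token lengths. There are at most $(|\Gamma|+\lambda+1)^r$ types, and all frequencies and token numbers may be restricted to $[0,N]$. Thus each step has at most $\exp(\lambda^C)$ branches. The depth is $O(\lambda)$, so the whole recursion is an arithmetic formula of size $\exp(\lambda^C)$. Its inputs are rationals with at most $2^{C\lambda}$ bits, so it can be evaluated exactly within the stated time. □

**Theorem 3.** *Fix a nested model and a rational $\theta\in(0,1]$. There is a deterministic algorithm that, given consistent marginals $\mathbf b$ of sample size $N$ and $0<\varepsilon<1$, computes $Z_\theta(\mathbf b)$ with relative error at most $\varepsilon$ in time $\exp\big(O(\log^C(2N/\varepsilon))\big)$. In particular, this applies to $|\mathcal F_{\mathbf b}|$.*

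**Proof.** Consider a regular equivalence class, and let $\mathbf a_B$ be the marginals of its box $B$. By Lemma 4, the ratio of its contributions to $\hat Z$ and to $Z_\theta(\mathbf b)$ is $\prod_B\hat W(\mathbf a_B)/W_0(\mathbf a_B)$. By (3.3), Corollary 1 applies to each factor with $\Theta=\Theta_B$. There are at most $N^r$ boxes. Hence, for a negligible $\delta$, the ratio lies between

$$1-\delta-\frac{2N}\theta\sum_{i\in\Omega}\pi_{\mathbf b}\big(n(i)\ge R2^{s(i)}\mid\text{the equivalence class}\big)\qquad\text{and}\qquad1+\delta .$$

Average over the equivalence classes. By Theorem 1, the irregular ones have negligible total probability, and the average of the displayed sum is negligible. So $\hat Z/Z_\theta(\mathbf b)-1$ is negligible, and its absolute value is at most $2^{-\lambda}\le\varepsilon$ when $\lambda_0$ is large. Lemma 6 gives the running time. □

**Corollary 2.** *Under the assumptions of Theorem 3, and with a time bound of the same form, one can generate a table of $\mathcal F_{\mathbf b}$ whose distribution is within total variation distance $\varepsilon$ of $\pi_{\mathbf b}$.*

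**Proof.** By (4.1), $kw_0(k)=\sum_{\ell\le k}\ell\nu_0(\ell)w_0(k-\ell)$. Summing over cells and tables gives

$$NZ_\theta(\mathbf b)=\sum_{i\in\Omega}\sum_{\ell=1}^N\ell\nu_0(\ell)\,Z_\theta(\mathbf b-\ell\mathbf a_i).$$

Here $Z_\theta(\mathbf 0)=1$, and a term vanishes exactly when its marginals have a negative entry. Choose $(i,\ell)$ with probability proportional to its term, generate a table for $\mathbf b-\ell\mathbf a_i$ recursively, and add $\ell$ at $i$. By the first identity and induction, the result has distribution $\pi_{\mathbf b}$. There are at most $N$ steps. It therefore suffices to use Theorem 3 with error $\varepsilon/(8N)$ and to make each random choice to the same accuracy. □

## 5. Models that are not nested

We use two known results. First, it is NP-hard to decide whether there is a three-way table with given two-dimensional marginals, even if these are written in unary (Irving and Jerrum (1994)). Second, there are constants $\gamma>0$ and $\beta$ with the following property (Petrank (1994)). Given $p$ triples on $3q$ elements, with each element in at most $\beta$ triples, it is NP-hard to distinguish the case of $q$ disjoint triples from the case in which every disjoint family has at most $(1-\gamma)q$ triples.

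Part (i) of the next theorem is the hardness result of Atserias and Kolaitis (2021). We include a short reduction to show that unary marginals suffice.

**Theorem 4.** *Fix a hierarchical model, and let the marginals be written in unary.*

(i) *If the model is not decomposable, it is NP-hard to decide whether $\mathcal F_{\mathbf b}$ is non-empty.*

(ii) *There is an absolute constant $\theta_0>0$ with the following property. If the model is decomposable but not nested, and $\theta\in(0,\theta_0]$ is a fixed rational, then it is NP-hard to approximate $Z_\theta(\mathbf b)$ within a factor $2^N$.*

**Proof.** Giving a variable a single level deletes it from the model. So it suffices to prove hardness for the model induced on some subset of the variables.

(i) If the model is not graphical, take a minimal set of pairwise adjacent variables contained in no generating set. It has $k\ge3$ elements, and the induced model fixes all its $(k-1)$-dimensional marginals. The case $k=3$ is the result of Irving and Jerrum.

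To pass from $k$ to $k+1$, let $\mathbf u$ be the $k$-way table with all entries $N$, and add a binary variable. Prescribe $\mathbf u$ as the marginal on the old variables. Prescribe $\mathbf b$ in the first slice, and the marginals of $\mathbf u$ minus $\mathbf b$ in the second. The new fiber consists of the pairs $(\mathbf n,\mathbf u-\mathbf n)$ with $\mathbf n\in\mathcal F_{\mathbf b}$, and its sample size is polynomially bounded.

If the model is graphical, its graph has a chordless cycle $1,2,\dots,k$ with $k\ge4$. Diagonal marginals force the variables $3,\dots,k$ to be equal, which again gives the three-way problem.

(ii) It suffices to treat $[12][23][34]$. Take a system of triples as above. We may assume that each element $e$ lies in $d_e\ge1$ triples, so that $q\le p\le\beta q$. The levels of variable $2$ are the triples $T$. The levels of variable $3$ are the elements and one extra level $*$. Define the marginals as follows.

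- Put $n_{23}(T,e)=2$ for $e\in T$ and $n_{23}(T,*)=6$, with all other entries zero.
- For each $T$, variable $1$ has frequency $6$ at level $0$ and frequency $1$ at six other levels.
- For each $e$, variable $4$ has frequency $2$ at level $0$ and frequency $1$ at $2d_e-2$ other levels.
- For $*$, variable $4$ has frequency $6(p-q)$ at level $0$ and frequency $1$ at $6q$ other levels.

These marginals are consistent, and $N=12p$. Each incidence $e\in T$ carries a two-way table of sample size two. Its weight is $\theta$ if both variables are constant on it, and $\theta^2$ otherwise.

Only cells in which variables $1$ and $4$ are both at level $0$ can have frequency greater than one. Let $j_T$ be the number of elements $e$ with $n(0,T,e,0)=2$, and put $k_T=n(0,T,*,0)$. Then

$$N-|\operatorname{supp}(\mathbf n)|=\sum_T\big(j_T+\max(k_T-1,0)\big),\qquad 2j_T+k_T\le6,\qquad\sum_Tk_T\le6(p-q). \tag{5.1}$$

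Moreover, the triples with $j_T=3$ are disjoint.

If there are $q$ disjoint triples, put $(j_T,k_T)=(3,0)$ on them and $(0,6)$ on the others, and complete the table by Lemma 1. The first sum in (5.1) then equals $5p-2q$.

Suppose instead that every disjoint family has at most $(1-\gamma)q$ triples. For non-negative integers with $2j+k\le6$,

$$j+\max(k-1,0)\le3+k/3,$$

and the difference is at least $1/3$ unless $(j,k)$ is $(3,0)$ or $(0,6)$. At most $(1-\gamma)q$ triples are of the first kind, and at most $p-q$ are of the second. So at least $\gamma q$ triples are of neither kind, and the first sum in (5.1) is at most $5p-2q-\gamma q/3$ for every table.

The symmetric group on the $6q$ non-zero levels of variable $4$ acts on the slice $*$ and preserves the weight. An orbit is determined by the table obtained by merging these levels. That table has $O(\beta p)$ possible positive cells, each with frequency at most $6$. Hence there are at most $C_0^p$ orbits, for an absolute constant $C_0$. Since $n_{23}(T,*)=6$, every orbit has between $(6q)!/720^p$ and $(6q)!$ elements.

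Put $X=(6q)!\,\theta^{N-5p+2q}$. In the two cases we have, respectively,

$$Z_\theta(\mathbf b)\ge720^{-p}X\qquad\text{and}\qquad Z_\theta(\mathbf b)\le C_0^p\,\theta^{\gamma p/(3\beta)}X .$$

If $\theta_0$ is small enough, the ratio of these bounds exceeds $4^N$. An approximation within a factor $2^N$ then distinguishes the two cases. □

Combining Theorems 3 and 4, we obtain the classification.

**Corollary 3.** *Assume that some problem in NP has no deterministic quasi-polynomial time algorithm. Then the following conditions on a hierarchical model are equivalent.*

(a) *For every rational $\theta\in(0,1]$, $Z_\theta(\mathbf b)$ has a deterministic approximation scheme with running time quasi-polynomial in $N/\varepsilon$.*

(b) *The model is decomposable and its graph has no induced path on four vertices.*

## 6. Concluding remarks

We have shown that, under the assumption of Corollary 3, the nested models are exactly those for which the weighted size (1.1) can be approximated in quasi-polynomial time for every fixed rational $\theta\in(0,1]$. In particular, for these models one can approximately count every fiber and sample almost uniformly from it. The exponent in Theorem 3 depends on the model and is large, so the algorithm is not intended for practical use. Its running time is measured by the sample size, not by the binary length of the marginals.

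Two questions remain open. The first is whether Theorem 3 holds with polynomial running time. The second is the complexity of approximating $|\mathcal F_{\mathbf b}|$ itself for $[12][23][34]$ and the other decomposable models that are not nested. Theorem 4 shows that, unless NP has quasi-polynomial time algorithms, a quasi-polynomial scheme for these models cannot extend to all $\theta\in(0,1]$.

## References

Atserias, A. and Kolaitis, P.G. (2021). Structure and complexity of bag consistency. In *Proc. 40th ACM Symposium on Principles of Database Systems*.

Barvinok, A. (2005). Low rank approximations of symmetric polynomials and asymptotic counting of contingency tables. arXiv:math/0503170.

Barvinok, A. and Hartigan, J.A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. in Appl. Math.* **45**.

Barvinok, A., Luria, Z., Samorodnitsky, A. and Yong, A. (2010). An approximation algorithm for counting contingency tables. *Random Structures Algorithms* **37**.

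Benson-Putnins, D. (2014). Counting integer points in multi-index transportation polytopes. arXiv:1402.4715.

Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Cryan, M. and Dyer, M. (2003). A polynomial-time algorithm to approximately count contingency tables when the number of rows is constant. *J. Comput. System Sci.* **67**.

Diaconis, P. and Efron, B. (1985). Testing for independence in a two-way table: New interpretations of the chi-square statistic. *Ann. Statist.* **13**.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**.

Dobra, A. (2003). Markov bases for decomposable graphical models. *Bernoulli* **9**.

Dyer, M., Kannan, R. and Mount, J. (1997). Sampling contingency tables. *Random Structures Algorithms* **10**.

Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S. and Vigoda, E. (2011). An FPTAS for #Knapsack and related counting problems. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science*.

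Hara, H., Aoki, S. and Takemura, A. (2010). Minimal and minimal invariant Markov bases of decomposable models for contingency tables. *Bernoulli* **16**. arXiv:math/0701429.

Irving, R.W. and Jerrum, M.R. (1994). Three-dimensional statistical data security problems. *SIAM J. Comput.* **23**.

OpenAI (2026a). Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math.

OpenAI (2026b). An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math.

Petrank, E. (1994). The hardness of approximation: Gap location. *Comput. Complexity* **4**.

Wolk, E.S. (1965). A note on "The comparability graph of a tree". *Proc. Amer. Math. Soc.* **16**.
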